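# Limits of Low-Rank Landscape Expansion for Block Coordinate Descent on Norm-Constrained ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent (BCD) saves memory by training one layer at a time. The BREAD method of Luo et al. widens each BCD sub-problem with low-rank updates of the inactive layers, motivated by the fact that rank one can restore the optimum for a single training example. We determine how close such expansions come to the global optimum on arbitrary data. We consider wide $L$-layer ReLU networks with weight rows in the unit $\ell_1$ ball, trained with binary cross-entropy and a very small weight decay. Sub-problems are solved exactly, and their updates are merged into the weights. For $L=3$, rank one suffices: from every initialization, the optimality gap vanishes as the width and the number of epochs grow. For $L\ge4$, the worst-case limiting gap at rank $r$ is $r^{-1/(2(L-3))}$, up to factors polynomial in $L$. The lower bound holds from every sufficiently small initialization, for every block order and tie-breaking rule. Both results follow from one formula that covers any assignment of positive ranks to the layers.

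## 1 Introduction

Gradients and optimizer states account for much of the memory used in finetuning. BCD methods such as BAdam [9] keep them for one active block only. Luo et al. [8] observed that the frozen blocks can then exclude every global minimizer from the sub-problem. Their remedy is *landscape expansion*, which gives the inactive blocks inexpensive updates, such as low-rank adapters [6].

The theoretical support for low rank is Proposition 4.1 of [8], which repairs the sub-problem for one input–label pair by a rank-one correction. The convergence theorem of [8] concerns stationary points of a variant with full-rank updates. Two questions remain:

- On an arbitrary dataset, does cycling through the expanded sub-problems lead to a nearly optimal network?
- How much rank does this take, and how much does the active block save?

The propositions of [8] judge a sub-problem by its global minimum. We adopt the same standard and study the method that solves each sub-problem exactly and merges the update. We work with wide ReLU networks under a row-norm constraint, binary cross-entropy and a very small weight decay. In this setting, our contributions are as follows.

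- **Rank One Suffices at Depth Three:** After $T$ epochs at width $m$, the optimality gap is $O(1/T+m^{-1/4})$. The bound does not depend on the initialization, the sample size or the input dimension.

- **The Exact Exponent at Every Larger Depth:** For fixed $L\ge4$, rank of order $\varepsilon^{-2(L-3)}$ is necessary and sufficient to guarantee a limiting gap of $\varepsilon$ at all large widths. With less rank, there is a dataset on which every run from a small initialization is trapped forever.

- **A Formula for All Rank Allocations:** Up to factors polynomial in $L$, the worst-case gap of any schedule of ranks is determined by one number. Each active layer removes the cost of one level of depth. Geometrically decreasing ranks achieve the same guarantee as equal ranks.

Related works are discussed in Section A, and all proofs are in Sections B and C.

## 2 Preliminaries on Landscape Expansion

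**Networks.** Fix a depth $L\ge3$, and let $k=L-1$ be the number of hidden layers, each of width $m$. For $x\in[-1,1]^d$, set

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\max(z_\ell,0),\qquad f_W(x)=z_L\in\mathbb R .$$

Write $\|A\|$ for the largest $\ell_1$ norm of a row of $A$. A network is *feasible* if $\|W_\ell\|\le1$ for all $\ell$. Biases are unconstrained. This is the layer-wise form of the path-norm constraint [10], and it admits full-rank layers such as the identity. Every unit of a feasible network is $1$-Lipschitz in $\|x\|_\infty$.

**Objective.** A *dataset* is a finitely supported distribution $\mathcal D$ on $[-1,1]^d\times\{\pm1\}$ in which both labels occur. With $\varphi(u)=\log(1+e^{-u})$, define

$$H(f)=\mathbb E_{\mathcal D}\,\varphi(yf(x)),\qquad J(W)=H(f_W)+\lambda\sum_{\ell=1}^L\|W_\ell\|_F^2,\qquad 0<\lambda\le\frac1{Lm^2}.$$

The penalty is at most $1/m$ on feasible networks. Its role is to resolve ties among units that do not affect the output. Let $J^*$ be the infimum of $J$ over feasible networks of width $m$.

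**Expanded sub-problems.** A *profile* is a vector $\mathbf r\in\{1,2,\dots,\infty\}^k$. Its sub-problem at $W$ is

$$\min\big\{J(W'):\ W'\text{ feasible},\ \ \operatorname{rank}(W'_\ell-W_\ell)\le r_\ell\ \text{ for }1\le\ell\le k\big\}.\tag{1}$$

An active layer has $r_\ell=\infty$. The output row, whose updates have rank at most one, is always trainable, as are the biases. A minimizer exists: the hidden biases can be confined to a compact set without changing $f_W$, and the loss is coercive in the output bias.

A *schedule* is a finite list of profiles. One *epoch* visits each profile once, in any order, and replaces $W$ by any minimizer of (1). We write $W^T$ for the network after $T$ epochs. Since $J$ never increases, the *limiting gap* $\lim_T J(W^T)-J^*$ exists.

*Exact BREAD of rank $r$* is the schedule in which each hidden layer in turn is active and the others have rank $r$.

**Branching number.** Our bounds depend on the schedule only through

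$$s=\max_{\mathbf r\text{ in the schedule}}\ \ \min_{1\le\ell\le k-1}\ r_\ell^{1/(k-\ell)}\ \in[1,\infty].\tag{2}$$

A tree with one unit in layer $k$ and $n$ children per unit has $n^{k-\ell}$ units in layer $\ell$. Thus $s$ measures the widest tree that one sub-problem can write into the network.

## 3 Limitations of Low-Rank Expansion

Updates accumulate across sub-problems, and in BREAD every layer is regularly trained at full rank. One might therefore expect a small rank to cost only additional epochs. The next theorem shows that it can cause a permanent loss.

**Theorem 3.1.** *(Lower bound) There are absolute constants $c>0$ and $C\ge1$ with the following property. For every $L\ge3$ and $1\le s<\infty$, there are a dimension $d$ and a dataset such that the following holds for every width $m\ge(CL^8s)^{L-1}$ and every schedule with branching number at most $s$. If the initial weights satisfy $\|W_\ell^0\|\le 1/(2L(m+d))$ for all $\ell$, then every run satisfies*

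$$J(W^T)-J^*\ \ge\ \frac{c}{L^4\sqrt s}\qquad\text{for all }T\ge1 .$$

**The hard dataset.** The input consists of the leaves of a tree and one *decoy* coordinate. A good network alternately averages and caps the leaves. The decoy contains a slightly worse version of the resulting prediction.

To beat the decoy, a network must reproduce the cap at each level of the tree. This forces a typical unit to concentrate on one tree node and to average over many of that node's children. These numbers multiply across levels, so layer $\ell$ needs rank above $s^{k-\ell}$, however many units it has. No sub-problem offers that much rank in all layers at once.

**Why more epochs do not help.** The first sub-problem selects the decoy. A partially built tree does not lower the loss, so weight decay keeps every layer close to rank one. The next sub-problem then faces the same obstacle. This part of the argument uses only that $J$ does not increase, so it also covers inexact monotone solvers after the first sub-problem.

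## 4 A Matching Guarantee and Its Analysis

### 4.1 Global Convergence up to the Rank Barrier

**Theorem 4.1.** *(Upper bound) For every dataset, width $m$, feasible initialization and schedule with branching number $s$, every run satisfies*

$$J(W^T)-J^*\ \le\ \frac2{T+1}+8L\max\Big\{s^{-1/2},\ m^{-1/(2(L-1))}\Big\}\qquad\text{for all }T\ge1 .$$

The proof samples a small tree from an optimal network and writes it over the least used units of the current one. The tree need not be a good predictor. Its mean is nearly optimal, which is enough to give a descent direction.

### 4.2 Consequences for BREAD

For exact BREAD, the maximum in (2) is attained when the first layer is active. This gives $s=\infty$ for $L=3$ and $s=r^{1/(L-3)}$ for $L\ge4$. The two theorems then yield the following.

**Corollary 4.2.** *Consider exact BREAD of rank $r\ge1$.*

*(i) If $L=3$, then $J(W^T)-J^*\le 2/(T+1)+24\,m^{-1/4}$ for every dataset and feasible initialization.*

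*(ii) If $L\ge4$ and $m\ge(CL^8r^{1/(L-3)})^{L-1}$, the supremum of the limiting gap over dimensions, datasets and runs lies between*

$$cL^{-4}\,r^{-\frac1{2(L-3)}}\qquad\text{and}\qquad 8L\,r^{-\frac1{2(L-3)}} .$$

For $L\ge4$, a limiting gap of $\varepsilon$ at all large widths therefore requires $r\ge(c/(L^4\varepsilon))^{2(L-3)}$. It is guaranteed once $r\ge(8L/\varepsilon)^{2(L-3)}$.

**Allocation of rank.** Table 1 evaluates (2) for several schedules. The first and third rows show that each active layer offsets one level of depth. In the last row, the adapters have total rank below $2n^{L-3}$ for any integer $n\ge2$. Equal ranks need a total of $(L-2)n^{L-3}$ to reach the same branching number.

| Schedule | Worst-case limiting gap |
|---|---|
| Rank $r$ in every layer, none active | $r^{-1/(2(L-2))}$ |
| Exact BREAD of rank $r$ | $r^{-1/(2(L-3))}$ |
| Every set of $q\le L-3$ hidden layers active in turn, rank $r$ elsewhere | $r^{-1/(2(L-2-q))}$ |
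| First layer active, $r_\ell=n^{L-1-\ell}$ for $\ell\ge2$ | $n^{-1/2}$ |

Table 1: Gaps for $L\ge4$ and large width, up to factors polynomial in $L$.

## 5 Conclusion and Discussions on Limitations

In the setting of Section 2, the rank-one principle behind BREAD extends from one example to all datasets at depth three. At every larger depth, no fixed rank guarantees optimality, and we have determined the exponent of the remaining gap.

**Limitations.** Theorem 4.1 assumes global solutions of nonconvex sub-problems and merged adapters, so it gives no running-time guarantee for Adam. Theorem 3.1 is a worst-case statement in high dimension. It uses that the iterates and the optimum obey the same norm bound. It does not cover the full-rank SGD expansion of [8], or methods that allow $J$ to increase across sub-problems. The two bounds differ by a factor $O(L^5)$. We have not analyzed residual or attention layers.

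## A More Related Works

**Theory of low-rank adaptation.** Zeng and Lee [16] give ranks, depending on the width, at which a single adaptation represents a target network. Jang et al. [7] show that a rank of the order of the square root of the sample size removes spurious local minima in the linearized regime. Xia et al. [14] relate repeatedly merged adapters to the Frank–Wolfe method and study stationarity. Our results concern global optimality in nonlinear networks, at ranks independent of both width and sample size.

**Greedy training and sampling.** Improving a network by adding one unit or one parallel subnetwork is a classical idea [1, 2, 5]. Our sampled tree is a version of the nested Maurey construction of E and Wojtowytsch [4]. They approximate networks of bounded path norm to error of order $L/\sqrt n$ using layer widths $n,n^2,n^3,\dots$. A similar multiplication of sample sizes occurs in nested Monte Carlo [12]. Theorem 4.1 combines these ideas with a low-rank overwriting step.

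**Lower bounds.** The main new argument is the one behind Theorem 3.1. Lower bounds based on linear pieces [15] or entropy [11] limit networks with few parameters. They do not apply directly to (1), where the width is arbitrary and an entire layer is free. We use the Markov-chain view of normalized weights due to Barron and Klusowski [3]. The last step of our proof uses the known tendency of weight decay to favor low rank [13].

## B Proof of Theorem 3.1

### B.1 A Random Path Through the Network

Fix a feasible network with output $f$. We regard the input coordinates as the units of layer $0$.

A *step* from a unit $v$ of layer $\ell$ draws a unit of layer $\ell-1$ and a sign. It returns $(w,\operatorname{sign}W_\ell(v,w))$ with probability $|W_\ell(v,w)|$. With the remaining probability, it returns the first unit with sign $0$.

Starting from the output unit $v_L$, successive steps give a path $v_L,\dots,v_1,v_0=I$ with signs $\varsigma_L,\dots,\varsigma_1$. We use the following notation:

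- $\mathcal U_\ell$ is the record of the steps from the output down to $v_\ell$.
- $S_\ell=\varsigma_L\cdots\varsigma_{\ell+1}$ is the product of the signs of these steps.
- $\pi_\ell$ is the conditional law of $I$ given $\mathcal U_\ell$. It depends only on $v_\ell$.

For two inputs $x,x'$, define

$$\alpha_\ell=\int_0^1\mathbf 1\{u\,z_{v_\ell}(x)+(1-u)z_{v_\ell}(x')>0\}\,du\in[0,1].$$

The increment of $h_{v_\ell}$ between the two inputs is $\alpha_\ell$ times that of $z_{v_\ell}$. Induction on $\ell$ therefore gives

$$S_\ell\big(z_{v_\ell}(x)-z_{v_\ell}(x')\big)=\mathbb E\big[S_0\,\alpha_1\cdots\alpha_{\ell-1}\,(x_I-x'_I)\mid\mathcal U_\ell\big],\qquad 1\le\ell\le L .\tag{3}$$

### B.2 Construction of the Dataset

Set

$$a=\frac1{32k},\quad \delta=\frac a{300k\sqrt s},\quad \Lambda=2k+17,\quad \eta=\frac\delta{64k\Lambda},\quad N=\lceil(40/\eta)^2\rceil .$$

Then $\eta=\Theta(L^{-4}s^{-1/2})$ and $N=O(L^8s)$. We assume $m\ge N^k$ and will prove a gap of $\eta/40$.

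Take a complete $N$-ary tree with leaves at level $0$ and root at level $k+1$. We identify a node with its set of leaves. The input coordinates are the leaves and a decoy $*$, so $d=N^{k+1}+1$. Define the caps $c_j=8a(k-j)\in[0,1/4)$ for $1\le j\le k$.

**Test inputs.** For $1\le j\le k$, *test $j$* draws the following independently:

- a state, *on* or *off* with equal probability, for each level-$j$ node, which its leaves inherit;
- a uniform sign $\xi_B$ for each level-$(j-1)$ node $B$;
- a value $\tau$ uniform on $\{-\frac12-\frac i{4K}:1\le i\le K\}$, where $K=\lceil1/\delta\rceil$.

It produces the input $X$ given by

$$X_i=c_j+a\xi_B\ \ (i\in B\text{ on}),\qquad X_i=\tau\ \ (i\text{ off}),\qquad X_*=(c_j+\tau)/2 .$$

Let $X^+$ be $X$ with $\delta$ added to every on leaf. Let $x^\circ$ equal $-1$ on the leaves and $-1+\eta$ on the decoy.

Within a test, all coordinates of $X$ have the same mean. Every coordinate satisfies $X_i-x^\circ_i\ge1/4$ and $|X_i-c_j|\le1$. An interval of length $l$ contains $\tau$ with probability at most $4l+\delta$.

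**Labels and weights.** Let $\nu$ be the sum over $j$ of three measures:

- the law of $X^+$, with label $-1$ and mass $1$;
- the law of $X$, with label $+1$ and mass $1+\Lambda$;
- the point $x^\circ$, with label $-1$ and mass $\Lambda$.

The dataset is $\mathcal D=Z^{-1}(1+e^{yx_*})\,\nu$, where $Z$ is the normalizing constant. Since $\Lambda\ge21$, we have $2k(1+\Lambda)\le Z\le8k\Lambda$. Write $f^\circ(x)=x_*$ for the decoy predictor.

**Lemma B.1** (The decoy is suboptimal). *$J^*\le H(f^\circ)-\eta/40$.*

*Proof.* Give leaf $i$ the value $g_i=x_i$. For $1\le j\le k$, give a level-$j$ node $A$ the value

$$g_A=\min\Big\{c_j,\ \frac1N\sum_{B\text{ child of }A}g_B\Big\}.$$

Let $g$ be the average of the level-$k$ values. Each $c_j-g_A$ is a ReLU unit of row norm one, so $g$ is computed by a feasible network of width $N^k$. Also $g(x^\circ)=-1$.

Consider $X$ or $X^+$ in test $j$. The caps below level $j$ have no effect, because $a+\delta<8a$. An off node of level $j$ has value $\tau$. An on node differs from $c_j$ by at most $a|N^{-1}\sum_B\xi_B|$, where the sum is over its children.

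An average of $N$ sibling nodes of level $j$ therefore differs from $X_*$ by at most $(a+\frac12)/\sqrt N$ in expected absolute value. Since $X_*<0$ lies below all caps, further capping and averaging do not increase this bound. Hence $\mathbb E|g-f^\circ|\le1/\sqrt N$ at both $X$ and $X^+$.

As $\varphi$ is $1$-Lipschitz, replacing $f^\circ$ by $g$ raises the loss on these inputs by at most

$$\frac{(1+e)k(2+\Lambda)}{Z\sqrt N}\le\frac2{\sqrt N}\le\frac\eta{20}.$$

The point $(x^\circ,-1)$ has probability at least $3k\Lambda/Z\ge3/8$. Its loss falls by $\varphi(1-\eta)-\varphi(1)\ge\eta/(1+e)$, which saves more than $\eta/10$ overall. The penalty adds at most $1/m\le\eta/40$. $\square$

### B.3 Paths Must Meet a Kink

Draw the path independently of the test. For $1\le\ell\le k$, define

$$\theta_\ell=\langle\pi_\ell,x^\circ\rangle-S_\ell z_{v_\ell}(x^\circ).$$

This threshold depends on the path but not on the test. We say that position $\ell$ *hits* if $|\langle\pi_\ell,X\rangle-\theta_\ell|\le2\delta$. In test $j$, let $M_j$ be the event that $I$ is an on leaf and no position hits, and put

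$$D_j=\mathbb E[X_I-x^\circ_I]-\mathbb E[f(X)-f(x^\circ)].$$

**Lemma B.2.** *In each test $j$, we have $\mathbb P(S_0\ne1)\le4D_j$ and*

$$\mathbb E[f(X^+)-f(X)]\ge\delta\,\mathbb P(M_j)-(2k+16)D_j .$$

*Proof.* Apply (3) to $X$ and $x^\circ$, and write $\alpha=\alpha_1\cdots\alpha_k$. The case $\ell=L$ gives

$$D_j=\mathbb E[(1-S_0\alpha)(X_I-x_I^\circ)]\ge\tfrac14\,\mathbb E[1-S_0\alpha].$$

We bound the probabilities of three bad events.

*Wrong sign.* If $S_0\ne1$, then $1-S_0\alpha\ge1$. This event has probability at most $4D_j$.

*A dead unit.* Suppose that $z_{v_\ell}(X)<-\delta$ for some $1\le\ell\le k$. Since $|z_{v_\ell}(X)-z_{v_\ell}(x^\circ)|\le2$, we get $\alpha_\ell\le1-\delta/2$, and so $1-S_0\alpha\ge\delta/2$. This event has probability at most $8D_j/\delta$.

*A nonlinear unit.* Let $e_\ell=\langle\pi_\ell,X\rangle-\theta_\ell-S_\ell z_{v_\ell}(X)$. By (3),

$$e_\ell=\mathbb E\big[(1-S_0\alpha_1\cdots\alpha_{\ell-1})(X_I-x^\circ_I)\mid\mathcal U_\ell,X\big].$$

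Checking the cases $S_0=1$ and $S_0\ne1$ separately shows that $0\le1-S_0\alpha_1\cdots\alpha_{\ell-1}\le2(1-S_0\alpha)$. Thus $e_\ell\ge0$ and $\mathbb Ee_\ell\le2D_j$. The event that some $e_\ell$ exceeds $\delta$ has probability at most $2kD_j/\delta$.

Suppose that $M_j$ occurs and no bad event does. Then $S_0=1$ and $z_{v_\ell}(X)>\delta$ for all $1\le\ell\le k$, so $z_{v_\ell}(X^+)>0$ as well. Let $\alpha^+$ be the product of the slopes for the pair $X^+,X$. By (3),

$$\mathbb E[f(X^+)-f(X)]=\delta\,\mathbb E\big[S_0\alpha^+\mathbf 1\{I\text{ is an on leaf}\}\big].$$

The integrand equals $1$ on the event just described, and is always at least $-\mathbf 1\{S_0\ne1\}$. The right side is therefore at least $\delta\,\mathbb P(M_j)-(8\delta+8+2k)D_j$. $\square$

### B.4 One Unit for Each Level

Call a path *complete* if it ends in a leaf and $\mathbb P(M_j\mid\text{path})<1/16$ for every $j$. Call a probability vector $\pi$ on the input coordinates *spread over* a non-leaf node $A$ if

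$$\pi(A)>1-2a\qquad\text{and}\qquad\sum_{B\text{ child of }A}\pi(B)^2\le(12\delta/a)^2 .$$

Such a node is unique, since it is the lowest node of mass above $1/2$.

**Lemma B.3.** *A complete path has distinct positions $\ell(1),\dots,\ell(k)$ such that $\pi_{\ell(j)}$ is spread over the level-$j$ ancestor of $I$.*

*Proof.* Fix the path. In test $j$, condition on $I$ being on, an event of probability $1/2$. Some position then hits with probability above $7/8$.

Let $o_\ell$ be the $\pi_\ell$-mass of the off leaves and the decoy. Call a hit *clean* if $o_\ell<a$. If $o_\ell\ge a$, then $\langle\pi_\ell,X\rangle$ is affine in $\tau$ with slope at least $a/2$. Given the other variables, a hit then confines $\tau$ to an interval of length $8\delta/a$. Hits that are not clean thus have total probability at most $33k\delta/a<1/8$. A clean hit consequently occurs with probability above $3/4$.

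A clean hit at $\ell$ in test $j$ implies $|\theta_\ell-c_j|\le2\delta+2a<4a$. The caps are $8a$ apart, so each position can have clean hits in at most one test. There are $k$ positions and $k$ tests. Hence each test $j$ has exactly one such position $\ell(j)$, and this position hits cleanly with probability above $3/4$.

Let $\pi=\pi_{\ell(j)}$, and let $A$ be the level-$j$ ancestor of $I$. Suppose that $\pi(A)\le1-2a$. Flipping the states of all other level-$j$ nodes preserves their law, and in each flipped pair at least one configuration has $o_{\ell(j)}\ge a$. A clean hit would then have probability at most $1/2$. Hence $\pi(A)>1-2a$.

Finally, let $Y=\sum_B\pi(B)\xi_B$, summed over the children of $A$. We can fix the other test variables so that a hit still has probability above $3/4$. Then $Y$ lies in an interval of length $4\delta/a$ with probability above $3/4$. By symmetry, this interval meets its reflection, so it contains $0$. Thus

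$$\mathbb P(|Y|>4\delta/a)<1/4 .$$

On the other hand, $\mathbb EY^4\le3(\mathbb EY^2)^2$, and the Paley–Zygmund inequality gives

$$\mathbb P(Y^2>\mathbb EY^2/9)\ge\tfrac13(8/9)^2>1/4 .$$

It follows that $\sum_B\pi(B)^2=\mathbb EY^2\le(12\delta/a)^2$. $\square$

### B.5 Complete Paths Require Large Rank

Call a feasible network *narrow* if some layer $t$ with $1\le t\le k-1$ can be written as

$$W_t=R+Q,\qquad\operatorname{rank}R\le(2s)^{k-t},\qquad\|Q\|\le1/2 .$$

Let $p$ be the probability that $I$ is a leaf.

**Lemma B.4.** *In a narrow network, $\mathbb P(\text{the path is complete})\le p/2+8k\,\mathbb P(S_0\ne1)$.*

*Proof.* **Few nodes are heavy.** Let $V$ be the row space of $RW_{t-1}\cdots W_1$. Call a level-$t$ node $A$ *heavy* if some probability vector $\pi$ with $\pi(A)>1-2a$ is within $\ell_1$ distance $3/4$ of a vector $y_A\in V$.

Consider the square matrix with entries $\sum_{i\in A'}(y_A)_i$, indexed by heavy level-$t$ nodes $A,A'$. Its distance from the identity in the norm $\|\cdot\|$ is at most $3/4+4a<1$, so it is invertible. The vectors $y_A$ are thus linearly independent, and there are at most $(2s)^{k-t}$ heavy nodes of level $t$.

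Above level $t$, call a node heavy if it has more than $2s$ heavy children. The count just obtained shows that no node of level $k$ is heavy.

**Complete paths end below heavy nodes.** Let $\rho_\ell$ be row $v_\ell$ of $W_\ell\cdots W_1$. The $i$-th coordinate of $\pi_\ell-S_\ell\rho_\ell$ is $\mathbb E[(1-S_0)\mathbf 1\{I=i\}\mid\mathcal U_\ell]$. Hence $\mathbb E\|\pi_\ell-S_\ell\rho_\ell\|_1\le2\,\mathbb P(S_0\ne1)$. Outside an event of probability at most $8k\,\mathbb P(S_0\ne1)$, we have

$$\|\pi_\ell-S_\ell\rho_\ell\|_1\le1/4\qquad\text{for all }1\le\ell\le k.\tag{4}$$

For $\ell\ge t$, submultiplicativity of $\|\cdot\|$ puts $\rho_\ell$ within $\ell_1$ distance $1/2$ of $V$. Under (4), $\pi_\ell$ is then within distance $3/4$ of $V$.

Take a complete path satisfying (4). One of the distinct positions $\ell(1),\dots,\ell(t)$ is at least $t$. Its vector $\pi_\ell$ has mass above $1-2a$ inside the level-$t$ ancestor of $I$, so that ancestor is heavy.

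**Counting.** The level-$k$ ancestor of $I$ is not heavy. So for some $j$ with $t<j\le k$, the level-$j$ ancestor is not heavy while the level-$(j-1)$ ancestor is. At $\ell=\ell(j)$, the following event $F_\ell$ occurs: $\pi_\ell$ is spread over a non-heavy node above level $t$, and $I$ belongs to one of that node's heavy children.

Given $v_\ell$, this node is determined and $I$ has law $\pi_\ell$. The node has at most $2s$ heavy children, so the Cauchy–Schwarz inequality gives

$$\mathbb P(F_\ell\mid v_\ell)\le\sqrt{2s}\cdot\frac{12\delta}a\le\frac1{4k}.$$

The left side vanishes unless $\mathbb P(I\text{ is a leaf}\mid v_\ell)\ge1/2$. Therefore $\mathbb P(F_\ell)\le p/(2k)$. Summing over $\ell$ completes the proof. $\square$

**Proposition B.5** (Narrow networks cannot beat the decoy). *Let $W$ be narrow, and let $u\in[-1,1]$ be the decoy entry of the row $W_L\cdots W_1$. Then*

$$H(f_W)\ge H(f^\circ)+\frac\eta8(1-u).$$

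*Proof.* A path that ends in a leaf and is not complete has $\sum_j\mathbb P(M_j\mid\text{path})\ge1/16$. Lemmas B.2 and B.4 thus give

$$\sum_j\mathbb P(M_j)\ge p/32-2kD_1 .$$

Write $\mathbb E_j$ for expectation in test $j$, and define

$$\Phi(f)=-\int yf(x)\,d\nu=\sum_j\mathbb E_j\big[f(X^+)-(1+\Lambda)f(X)+\Lambda f(x^\circ)\big].$$

We have $f^\circ(X^+)=f^\circ(X)$. Since all coordinates of $X$ have the same mean, we also have

$$\mathbb E_j[X_I-x^\circ_I]=\mathbb E_j[f^\circ(X)-f^\circ(x^\circ)]+\eta p .$$

For $f=f_W$, these identities and Lemma B.2 yield

$$\begin{aligned}\Phi(f)-\Phi(f^\circ)&=\sum_j\big(\mathbb E_j[f(X^+)-f(X)]+\Lambda D_j\big)-k\Lambda\eta p\\&\ge\delta\Big(\frac p{32}-2kD_1\Big)+\sum_jD_j-\frac{\delta p}{64}\ \ge\ \frac\delta{64}(p+8D_1).\end{aligned}$$

The last step uses $D_j\ge0$ and $1-2k\delta\ge\delta/8$.

Because $\varphi'(w)=-1/(1+e^w)$, convexity of $\varphi$ and the choice of $\mathcal D$ give

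$$H(f)-H(f^\circ)\ge\frac{\Phi(f)-\Phi(f^\circ)}Z\ge\frac\eta8(p+8D_1).$$

Finally, $u=\mathbb E[S_0\mathbf 1\{I=*\}]\ge1-p-2\,\mathbb P(S_0\ne1)\ge1-p-8D_1$. $\square$

### B.6 The Iterates Stay Narrow

*Proof of Theorem 3.1.* Put $J^\circ=H(f^\circ)+\lambda L$ and $\kappa=1/(2L(m+d))$. For a network $W$, let $Q_\ell$ be $W_\ell$ minus a best approximation of rank at most one in the Frobenius norm. Then $\|W_\ell\|_F^2=\|W_\ell\|_2^2+\|Q_\ell\|_F^2$, where $\|\cdot\|_2$ is the spectral norm. By the AM–GM inequality,

$$\sum_\ell\|W_\ell\|_2^2\ge L|u|^{2/L}\ge Lu .$$

Since $\lambda L\le1/m^2\le\eta/8$, Proposition B.5 implies

$$J(W)\ge J^\circ+\lambda\sum_\ell\|Q_\ell\|_F^2\qquad\text{for every narrow }W.\tag{5}$$

The first sub-problem contains a network that computes $f^\circ$. To obtain it, overwrite one row in each hidden layer so that a single chain carries $x_*+1$, and subtract $1$ at the output. The other hidden rows have norm at most $\kappa$. Since $J$ never increases, every network produced by the run satisfies

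$$J(W)\le J^\circ+\lambda km\kappa^2 .\tag{6}$$

We claim that, before each sub-problem, every hidden weight matrix is within $1/2$ of a matrix of rank at most one in the norm $\|\cdot\|$. This holds at initialization.

Suppose it holds before a sub-problem with profile $\mathbf r$. By (2), some $t\le k-1$ has $r_t\le s^{k-t}$, and hence $r_t+1\le(2s)^{k-t}$. The network produced by this sub-problem is therefore narrow. For this network, (5) and (6) give $\|Q_\ell\|_F^2\le km\kappa^2$, and so

$$\|Q_\ell\|\le\sqrt{m+d}\,\|Q_\ell\|_F\le1/2 .$$

This proves the claim by induction.

Every network produced by the run is thus narrow. By (5) and Lemma B.1, it satisfies $J(W)\ge J^\circ\ge J^*+\eta/40$. $\square$

## C Proof of Theorem 4.1

Let $n=\lfloor\min\{s,m^{1/k}\}\rfloor\ge1$ and $n_\ell=n^{k-\ell}$. Choose a profile attaining the maximum in (2). Then $n_\ell\le r_\ell$ and $n_\ell\le m/n$ for all $1\le\ell\le k$.

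Fix any feasible network $W^\star$ of width $m$, with output $f^\star$. Put

$$\beta=\frac{k-1}{\sqrt n},\qquad\omega=\frac{2k+1}n .$$

**Lemma C.1** (Tree sampling; cf. [4]). *There is a random feasible network with $n_\ell$ units in hidden layer $\ell$ whose output $g$ satisfies $|g(x)-f^\star(x)|\le2$ and $|\mathbb Eg(x)-f^\star(x)|\le\beta$ for all $x\in[-1,1]^d$.*

*Proof.* For each unit $v$ in hidden layer $\ell$ of $W^\star$, we construct a random tree $\hat h_v$ such that

$$\hat h_v(0)=h_v(0),\qquad\mathbb E|\hat h_v(x)-h_v(x)|\le(\ell-1)/\sqrt n .$$

In layer $1$, copy the unit. In a later layer, draw $n$ independent steps $(w_i,\varsigma_i)$ from $v$ as in Section B.1, together with independent trees for the units $w_i$. Set

$$\hat h_v(x)=\max\Big\{0,\ z_v(0)+\frac1n\sum_{i=1}^n\varsigma_i\big(\hat h_{w_i}(x)-h_{w_i}(0)\big)\Big\}.$$

The variables $\varsigma_i(h_{w_i}(x)-h_{w_i}(0))$ are independent, lie in $[-1,1]$, and have mean $z_v(x)-z_v(0)$. Sampling therefore adds at most $1/\sqrt n$ to the expected error.

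Now draw one step $(w,\varsigma)$ from the output, and let $g(x)=f^\star(0)+\varsigma(\hat h_w(x)-h_w(0))$. With $h_w$ in place of $\hat h_w$, this would have mean $f^\star(x)$, which gives the bound $\beta$. The functions $g$ and $f^\star$ are $1$-Lipschitz and agree at $0$, which gives the bound $2$. $\square$

**Lemma C.2** (Descent of one sub-problem). *For every feasible $W$ and $\gamma\in[0,1]$, a minimizer $W'$ of (1) for the chosen profile satisfies*

$$J(W')\le(1-\gamma)J(W)+\gamma J(W^\star)+\gamma\beta+\gamma^2/2+\omega .$$

*Proof.* In each hidden layer $\ell$ of $W$, select the $n_\ell$ units least likely to be visited by the random path. Their total probability is at most $n_\ell/m\le1/n$. Overwrite their incoming rows and biases with the hidden units of the tree from Lemma C.1. This update has rank at most $n_\ell\le r_\ell$.

Keep all other rows, including the output row, and adjust their biases to preserve their pre-activations at $x=0$. Call the resulting output $\tilde f$.

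At an overwritten unit, the quantity $h_v(x)-h_v(0)$ changes by at most $2$. At any other unit, its absolute change is at most the expected absolute change after one step from $v$. Hence

$$|\tilde f(x)-f_W(x)|\le2\,\mathbb P(\text{the path visits a selected unit})\le2k/n .$$

A convex combination of the old output row and the tree's output row gives a feasible point of (1) that computes $(1-\gamma)\tilde f+\gamma g$. Let $F=(1-\gamma)f_W+\gamma f^\star$. Using $|\varphi'|\le1$, $\varphi''\le1/4$ and Lemma C.1, we obtain

$$\begin{aligned}\mathbb E\,H\big((1-\gamma)\tilde f+\gamma g\big)&\le\mathbb E\,H\big(F+\gamma(g-f^\star)\big)+2k/n\\&\le H(F)+\gamma\beta+\gamma^2/2+2k/n .\end{aligned}$$

By convexity, $H(F)\le(1-\gamma)J(W)+\gamma J(W^\star)$. The penalty of the new network is at most $1/m\le1/n$. Some realization of the tree does at least as well as the expectation. $\square$

*Proof of Theorem 4.1.* Let $G_T=J(W^T)-J(W^\star)-\beta$. Each epoch includes the chosen profile, and the other sub-problems do not increase $J$. Thus $G_T$ is nonincreasing, and Lemma C.2 gives

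$$G_{T+1}\le(1-\gamma)G_T+\gamma^2/2+\omega\qquad\text{for all }\gamma\in[0,1].$$

Taking $\gamma=1$ yields $G_1\le1/2+\omega$. If $\omega>1/2$, it follows that $G_T\le2\omega$ for all $T\ge1$.

If $\omega\le1/2$, then $G_T\le1$ for all $T\ge1$. Put $w_T=G_T-\sqrt{2\omega}$. Whenever $w_T>0$, the choice $\gamma=G_T$ gives

$$w_{T+1}\le w_T-G_T^2/2+\omega\le w_T-w_T^2/2 .$$

So $1/w_T$ grows by at least $1/2$ per epoch while $w_T$ remains positive. Since $w_1\le1$ and $w_T$ is nonincreasing, we get $w_T\le2/(T+1)$.

In both cases,

$$J(W^T)-J(W^\star)\le\frac2{T+1}+\beta+\max\{\sqrt{2\omega},2\omega\}\le\frac2{T+1}+\frac{5k+1}{\sqrt n}.$$

The theorem follows because $n\ge\frac12\min\{s,m^{1/k}\}$, $\sqrt2(5k+1)\le8L$, and $W^\star$ was arbitrary. $\square$
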